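\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs,stmaryrd}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Compl}{\mathit{Compl}}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\ir}[1]{\mathit{#1}}
\newcommand{\facts}{\mathit{facts}}

\begin{document}

\title{Which RDF Completeness Statements Scale?\\ A Classification of Template Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which RDF Completeness Statements Scale?}
\institute{}
\maketitle

\begin{abstract}
Completeness statements record which parts of an RDF graph contain everything that holds in reality, so that query answers can be certified as complete. For statements about one subject and one predicate (SP-statements), a hashmap makes this check scale. In this paper we determine how far one can go beyond them, for every fragment given by finitely many statement templates. From the templates we compute a finite set of obstructions. Their shape decides whether ground queries of bounded size, the elementary step of a completeness check, can be checked in constant time from a linear-size index. It also decides whether such an index can be updated in constant time. In the negative cases we prove cell-probe lower bounds of $\Omega(\log N/\log\log N)$ for data of size $N$ (for updates, against deterministic indexes), without any complexity assumption. The same obstructions govern recursion. For fragments that include SP-statements and have no variable predicates, the worst-case data complexity of completeness over all Datalog queries is in PTIME, coNP-complete, or EXPTIME-complete, and one can decide which case applies. As a by-product, we obtain unconditional dichotomies for testing answers to unions of conjunctive queries.
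\end{abstract}

\section{Introduction}
\label{sec:intro}

Large RDF sources such as Wikidata are read under the open-world assumption: a triple that is absent may still be true. Many parts of these sources are nonetheless finished. Once the crew of a past space mission has been entered, for instance, nothing remains to be added. \emph{Completeness statements}~\cite{iswc} make such knowledge explicit, and a reasoner can use them to tell a user that no answer to her query is missing.

Darari, Razniewski, Prasojo, and Nutt~\cite{source} showed that more queries can be certified if the reasoner looks at the graph as well as the statements. They proved the resulting problem, \emph{completeness entailment}, to be $\Pi^P_2$-complete. To make it work on Wikidata, they restricted attention to \emph{SP-statements}, which say that all values of one predicate for one subject are present. These fit into a hashmap with linear space and constant time per lookup, insertion, and deletion. In their experiments, a whole check with this index took at most tens of milliseconds, while a single step without it took about 20 minutes.

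The restriction has a price. Saying that the children of a whole crew are known takes one SP-statement per crew member, and the experiments in~\cite{source} needed about 1.7 million statements for three query patterns. The first problem left open there is accordingly how to index statements of more general structure. Later work introduced statement templates and optimizations that perform well in experiments~\cite{swj}. To our knowledge, it has remained unknown which statements admit the guarantees of the SP-index. A second question is which statements remain tractable when queries are recursive, as they are when they follow a class hierarchy.

We answer both questions for fragments given by finite sets of templates. Our contributions are these:
\begin{enumerate}
\item We associate with every fragment a computable finite set of \emph{obstructions}, and define four decidable conditions on their shape: \emph{guarded}, \emph{hierarchical}, \emph{separable}, and \emph{anchored}.
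\item We prove that a fragment has a linear-size index that checks small ground queries in constant time iff it is guarded, and an index with constant-time checks and updates iff it is hierarchical (Theorem~\ref{thm:index}). The lower bounds are unconditional. The first holds even for randomized indexes, the second for deterministic indexes of polynomial size. Both dichotomies carry over to answer testing for unions of conjunctive queries, where the known dichotomy under updates rests on an unproven conjecture~\cite{bks}.
\item We prove that completeness of Datalog queries has data complexity in PTIME for separable fragments, in coNP for anchored fragments, and in EXPTIME in general. For fragments that include SP-statements and have no variable predicates, this is exact: some query is coNP-hard unless the fragment is separable, and some query is EXPTIME-hard unless it is anchored (Theorem~\ref{thm:rec}).
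\end{enumerate}

Section~\ref{sec:scenario} illustrates the results and Section~\ref{sec:formal} fixes the framework. Obstructions are introduced in Section~\ref{sec:obs}, and applied to indexing in Section~\ref{sec:index} and to recursion in Section~\ref{sec:rec}. Sections~\ref{sec:related} to~\ref{sec:concl} contain related work, a discussion, and conclusions.

\section{Motivating Scenario}
\label{sec:scenario}

Suppose that the maintainers of a knowledge base on space flight support SP-statements and consider adding one of the following. A term $\$m$ is a parameter, to be filled in by the editor who issues the statement. Each statement asserts that all real matches of its pattern are in the graph.
\begin{align*}
T_1&=\{(?c,\ir{type},\ir{astronaut}),\ (?c,\ir{child},?x)\}\\
T_2&=\{(\$m,\ir{crew},?c),\ (?c,\ir{child},?x)\}\\
T_3&=\{(\$m,\ir{crew},?c),\ (?c,\ir{child},?x),\ (?x,\ir{school},?s),\ (?s,\ir{city},?t)\}\\
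T_4&=\{(?m,\ir{crew},?c),\ (?m,\ir{backup},?c)\}
\end{align*}
The four candidates look alike, but they behave quite differently:

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}l}
\toprule
 & Linear space, & Constant-time & Hardest\\
Fragment & constant time & updates as well & Datalog query\\
\midrule
SP & yes & yes & in PTIME\\
SP and $T_1$ & yes & yes & coNP-complete\\
SP and $T_2$ & yes & no & coNP-complete\\
SP and $T_3$ & no & no & coNP-complete\\
SP and $T_4$ & yes & yes & EXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

With $T_2$, a further child of Ann is ruled out if one of her missions carries a statement. This can be precomputed for every person. When statements come and go, however, it seems that either an update must visit the whole crew or a check must visit all of Ann's missions.

With $T_3$, we may ask whether Ann can be a missing crew member while a certain school lies in an unrecorded city. The combination is ruled out if one of her children attends that school. The index must therefore know whether two sets intersect, for far more pairs than it can store.

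With $T_4$, an unknown mission may have Ann in its crew or as a backup, but not both. Every unknown mission can thus carry one bit per known person. A recursive query can treat these bit strings as tape contents of a Turing machine.

We will see that, in the setting of our theorems, these three effects and the plain either-or choices caused by $T_1$ are the only sources of hardness.

\section{Formal Framework}
\label{sec:formal}

\paragraph{RDF and Queries.}
For simplicity we treat literals as IRIs. A \emph{triple} consists of three IRIs, and a \emph{graph} is a finite set of triples. A \emph{BGP} $P$ is a finite set of triple patterns, which may have variables in any position. A \emph{match} of $P$ in $G$ is a mapping $\mu$ of its variables with $\mu P\subseteq G$, and $\ev{P}{G}$ is the set of matches. As in~\cite{source}, we use BGPs as queries, since projection does not affect completeness under bag semantics. A \emph{ground query} is a BGP without variables.

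A \emph{Datalog query} $Q$ is a finite set of safe rules without negation or built-in predicates. Rule bodies consist of triple patterns and atoms over derived predicates, and rules may mention IRIs. The result $\ev{Q}{G}$ is the set of tuples derived for the predicate $\p{goal}$.

\paragraph{Completeness Entailment.}
We take the following notions from~\cite{source}.

\begin{definition}[Completeness Entailment]
A \emph{completeness statement} has the form $\Compl(P)$ with $P$ a non-empty BGP. Given a set $\C$ of statements and a graph $G$, a graph $G'\supseteq G$ is \emph{valid} if $\ev{P}{G'}=\ev{P}{G}$ for all $\Compl(P)\in\C$. We write $\C,G\models\Compl(Q)$ if $\ev{Q}{G'}=\ev{Q}{G}$ for all valid $G'$.
\end{definition}

Every graph between $G$ and a valid graph is valid. Hence, for a ground query~$X$,
\begin{equation}
\label{eq:ground}
\C,G\models\Compl(X)\quad\text{iff}\quad X\subseteq G\ \text{ or }\ G\cup X\text{ is not valid.}
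\end{equation}

\paragraph{Fragments.}
In the spirit of~\cite{swj}, we describe families of statements by templates.

\begin{definition}[Template, Fragment]
A \emph{template} $\tau=(\bar z,P)$ consists of a tuple $\bar z$ of distinct variables, its \emph{parameters}, and a non-empty BGP $P$. Replacing the parameters in $\Compl(P)$ by IRIs gives an \emph{instance} of $\tau$. A template without parameters is a \emph{background statement}. A \emph{fragment} $\F$ is a finite set of templates. A set $\C$ \emph{over} $\F$ consists of all background statements of $\F$ and finitely many instances of its other templates.
\end{definition}

An instance is given by its template and its parameter values. A background statement can be made optional by giving it a dummy parameter. The \emph{SP-template} is $\{(\$s,\$p,?o)\}$. From now on $\F$ is fixed, $\C$ ranges over sets over $\F$, and $k$ is the largest number of triple patterns in a template. Constants in asymptotic notation may depend on $\F$.

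\paragraph{Indexes.}
We ask an index to solve only the simplest entailment problems.

\begin{definition}[Index]
An \emph{index} for $\F$ is a data structure that stores $\C$ and $G$ and answers \emph{tests}: given a ground query $X$ with at most $k$ triples, does $\C,G\models\Compl(X)$ hold? It is \emph{dynamic} if it supports \emph{updates}, that is, insertions and deletions of single triples and single instances.
\end{definition}

Let $N$ bound $|\C|+|G|$. IRIs and memory cells have $w$ bits, where $\log N\le w=O(\log N)$. Our upper bounds are for the word RAM. Our lower bounds are for the \emph{cell-probe model}, which charges only for memory accesses and puts no restriction on how the data is represented.

Any completeness reasoner must be able to answer tests. Conversely, tests are enough to drive the instantiation algorithm of~\cite{source}. Let $\tilde P$ be $P$ with its variables frozen to unused IRIs, and consider this variant of the algorithm:
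\begin{enumerate}
\item If $\tilde P\subseteq G$, accept.
\item Find a smallest non-empty $X\subseteq\tilde P\setminus G$ with $|X|\le k$ and $\C,G\models\Compl(X)$. If there is none, reject.
\item Pick $t\in P$ whose frozen version is in $X$. Accept iff the algorithm accepts $\mu P$ for every match $\mu$ of $\{t\}$ in $G$.
\end{enumerate}

\begin{proposition}[Tests Suffice]
The algorithm decides $\C,G\models\Compl(P)$. It accesses $\C$ only through $O(|P|^k)$ tests per call.
\end{proposition}

\begin{proof}
Step~1 is clear. A violation of a statement involves at most $k$ triples. So if Step~2 rejects, then $G\cup\tilde P$ is valid, and the freezing map is a new answer.

Otherwise, by minimality, some match of a statement in $G\cup X$ uses all of $X$. Let $\nu$ be a match of $P$ in a valid $G'$. Replacing the frozen variables by their values under $\nu$ gives a match of that statement in $G'$ that uses $\nu t$. Hence $\nu t\in G$, so $\nu$ extends one of the mappings $\mu$, and Step~3 is correct. If $t$ is ground, it has no match in $G$. Every recursive call therefore has fewer variables.\qed
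\end{proof}

\section{Obstructions of a Fragment}
\label{sec:obs}

\subsection{Preliminaries}

We put statements, known triples, and added triples into one object. A \emph{structure} is a finite set of \emph{facts} of the forms $\p{st}_\tau(\bar a)$, $\p{old}(s,p,o)$, and $\p{new}(s,p,o)$, whose terms are IRIs or variables. Facts of the first two forms are \emph{stored}, and the others are \emph{new}. Let $K$ be the set of IRIs occurring in $\F$. Terms outside $K$ are called \emph{nodes}. A \emph{homomorphism} is a map on terms that fixes $K$ and sends facts to facts.

Given $\C$ and $G$, let $B$ consist of $\p{old}(t)$ for all $t\in G$ and of $\p{st}_\tau(\bar a)$ for all instances in $\C$ of templates $\tau$ with parameters, where $\bar a$ lists the parameter values. For $G'\supseteq G$ let
\[
A(G')=B\cup\{\p{new}(t)\mid t\in G'\setminus G\}.
\]

A \emph{coloring} of a template $\tau=(\bar z,P)$ is obtained by marking each triple pattern of $P$ as either $\p{old}$ or $\p{new}$, at least one as $\p{new}$, and adding $\p{st}_\tau(\bar z)$ if $\bar z$ is not empty. A coloring $Y$ is \emph{minimal} if it maps homomorphically to every coloring of a template of $\F$ that maps to $Y$. Recall that every structure maps to a substructure, its \emph{core}, all of whose endomorphisms are automorphisms~\cite{core}.

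\begin{definition}[Obstruction]
The \emph{obstructions} of $\F$ are the cores of its minimal colorings, taken up to isomorphism.
\end{definition}

There are finitely many obstructions, and they can be computed from $\F$. Each contains a new fact, and none has a triple that is both old and new.

\begin{lemma}
\label{lem:valid}
A graph $G'\supseteq G$ is valid iff no obstruction maps to $A(G')$.
\end{lemma}

\begin{proof}
$G'$ is invalid iff some statement has a match in $G'$ that uses a triple outside $G$. Marking each triple pattern by whether it lands in $G$ shows that this happens iff some coloring maps to $A(G')$. Some obstruction maps to every coloring, and some coloring maps to every obstruction.\qed
\end{proof}

All our lower bounds start from an obstruction $O$. They build a structure $M$ from labeled \emph{copies} of the nodes of $O$, regarded as IRIs outside $K$, so that forgetting the labels is a homomorphism $\pi\colon M\to O$. A \emph{lift} is a homomorphism $\sigma\colon O\to M$ with $\pi\sigma=\mathrm{id}$. It sends every node and every fact to one of its own copies.

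\begin{lemma}[Lifting]
\label{lem:lift}
Let $O$ be an obstruction, $M$ a structure without variables, and $\pi\colon M\to O$ a homomorphism. Then $M=A(G')$ for some $\C$, $G$, and $G'$, and $G'$ is invalid iff there is a lift.
\end{lemma}

\begin{proof}
No triple is both old and new in $M$, since none is in $O$. This gives the first claim. If there is a lift, then $G'$ is invalid by Lemma~\ref{lem:valid}. Conversely, suppose an obstruction $O'$ maps to $M$. Then $O'$ maps to $O$, so by minimality $O$ maps to $O'$, and we obtain $h\colon O\to M$. As $O$ is a core, $\pi h$ is an automorphism, and $h(\pi h)^{-1}$ is a lift.\qed
\end{proof}

\subsection{Four Shapes of Obstructions}

For a node $x$ of an obstruction, let $\facts(x)$ be the set of facts containing it. The \emph{incidence graph} has the nodes and the facts as vertices, with one edge between $x$ and each member of $\facts(x)$. A node is \emph{exposed} if it occurs in a new fact and \emph{hidden} otherwise. It is \emph{loose} if it occurs only in new facts. A \emph{piece} is a class of the equivalence relation on stored facts generated by sharing a hidden node. Its \emph{boundary} is the set of exposed nodes occurring in it.

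\begin{definition}[Shapes]
An obstruction is
\begin{itemize}
\item \emph{guarded} if the boundary of each piece is contained in some stored fact of the obstruction;
\item \emph{hierarchical} if for every hidden node $y$ and every node $x$, the sets $\facts(x)$ and $\facts(y)$ are disjoint or one contains the other;
\item \emph{separable} if each connected component of the incidence graph has at most one new fact;
\item \emph{anchored} if no cycle of the incidence graph passes through a loose node.
\end{itemize}
A fragment has one of these properties if all its obstructions do.
\end{definition}

Hierarchical implies guarded. Indeed, an exposed node that shares a fact with a hidden node then occurs in all facts of that node, and so in all facts of the piece. Separable implies anchored, since a cycle through a loose node contains two new facts.

\begin{example}
The SP-template has one obstruction, $\{\p{st}(s,p),\p{new}(s,p,o)\}$, which is hierarchical and separable. In each $T_i$ the predicates are distinct IRIs, so in the fragments of Section~\ref{sec:scenario} all colorings are obstructions.

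The colorings of $T_1$ and $T_4$ are hierarchical, and those of $T_2$ are guarded. In the coloring (old, new) of $T_2$, the hidden node $m$ and the node $c$ violate hierarchy. The coloring (new, old, old, new) of $T_3$ has a piece with boundary $\{c,s\}$ and is not guarded. No all-new coloring of a $T_i$ is separable. The incidence graphs for $T_1$, $T_2$, and $T_3$ are trees, while the all-new coloring of $T_4$ has a cycle through loose nodes. The table in Section~\ref{sec:scenario} will follow from Theorems~\ref{thm:index} and~\ref{thm:rec}.

Templates also interact. If we add the background statement $\{(?m,\ir{crew},?c)\}$ to SP and $T_2$, the colorings of $T_2$ with a new $\ir{crew}$ fact are no longer minimal, and the fragment becomes separable.
\end{example}

\section{Indexing Completeness Statements}
\label{sec:index}

\subsection{Two Indexes}

Both indexes keep $G$ in a hash table. By~\eqref{eq:ground} and Lemma~\ref{lem:valid}, a test $X\not\subseteq G$ can be answered as follows. For each obstruction $O$, we try the constantly many ways of mapping its new facts to triples of $X\setminus G$. Each of them assigns values to all exposed nodes. It remains to decide whether this assignment extends to a homomorphism from the stored facts of $O$ to $B$.

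\begin{proposition}
\label{prop:static-up}
If $\F$ is guarded, it has an index of size $O(N)$ that can be built in polynomial time and answers tests in constant worst-case time.
\end{proposition}

\begin{proof}
For each piece $Y$, choose a stored fact $g$ that contains its boundary. Tabulate the assignments to the boundary that extend to a homomorphism $Y\to B$ and also extend to a homomorphism $\{g\}\to B$. The second condition leaves at most $N$ entries, which we store by perfect hashing~\cite{fks}. Different pieces share only exposed nodes. So an assignment to the exposed nodes extends to all stored facts iff its restriction to each boundary is in the corresponding table.\qed
\end{proof}

The second index uses counters, as in~\cite{bks}.

\begin{proposition}
\label{prop:dyn-up}
If $\F$ is hierarchical, it has a dynamic index of size $O(N)$ with constant test time and constant expected amortized update time. It also has a deterministic dynamic index of polynomial size with constant worst-case time for all operations.
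\end{proposition}

\begin{proof}
Fix an obstruction. With each of its stored facts we keep the relation of all assignments to its nodes that send it into $B$. An update changes at most one tuple in each relation, and we process these changes one at a time.

Choose a hidden node $y$ for which $\facts(y)$ is inclusion-minimal among the hidden nodes. Any node $x$ that shares a fact with $y$ has $\facts(y)\subseteq\facts(x)$. For hidden $x$ this follows from minimality. For exposed $x$ it holds because $\facts(x)$ contains a new fact. Thus all facts containing $y$ have the same set of nodes, say $U\cup\{y\}$ with $y\notin U$.

Replace these facts by a single stored fact on $U$. For each assignment to $U$, count the values of $y$ that satisfy all the replaced facts, and let the new relation consist of the assignments with a positive counter. Only these counters are stored, so there are at most $N$. A change of one tuple in a replaced relation is processed with constantly many lookups, and changes at most one counter and one tuple of the new relation.

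Every remaining node occurred in all of the replaced facts or in none, so the result is again hierarchical. We repeat until no hidden node is left. An assignment to the exposed nodes is then checked by one lookup per stored fact. Dynamic perfect hashing~\cite{dph} gives the first claim, and directly addressed arrays give the second.\qed
\end{proof}

\subsection{Unguarded Fragments}

We reduce from a family of set disjointness problems. Write $[n]=\{1,\dots,n\}$, and identify a function $\varphi\colon[d]\to[b]$ with its graph, a subset of $[d]\times[b]$. The data are sets $U_1,\dots,U_n\subseteq[d]\times[b]$, and a question $(i,\varphi)$ asks whether $U_i\cap\varphi=\emptyset$.

The next lemma is a form of P\u{a}tra\c{s}cu's bound for lopsided set disjointness~\cite{lsd}, with questions simulated in parallel as in~\cite{pt}. We include a proof because we need it with bounded error per question. Logarithms are binary, $\mathrm{KL}$ denotes relative entropy, and the facts from information theory are standard~\cite{ct}.

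\begin{lemma}
\label{lem:lsd}
Let $w\ge10^4$, $2\le d\le w$, $b=w^6$, and $n\le S$. Suppose a data structure with $S$ cells of $w$ bits answers each question with $t<d$ probes and error probability at most $0.01$. Then $t\log(eS/n)+1\ge(d\log b)/50$.
\end{lemma}

\begin{proof}
Put each element into each set independently with probability $1/d$. Choose $\varphi_1,\dots,\varphi_n$ and $i\in[n]$ uniformly and independently. Fix the coins of the data structure so that it errs on $(i,\varphi_i)$ with probability at most $0.01$.

Alice holds the functions and Bob holds the sets. They run all $n$ questions $(j,\varphi_j)$ in $t$ rounds. In each round Alice names the set of cells to be probed next, which is one of at most $(eS/n)^n$ sets, and Bob returns their contents. Let $T$ be the transcript. As the two inputs are independent, the mutual information between $T$ and Alice's input is at most the entropy of $T$ given Bob's input, hence at most $tn\log(eS/n)$. Likewise, the mutual information between $T$ and Bob's input is at most $tnw$.

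Let $V=(i,T)$. Each input has $n$ independent parts. Therefore the law of $\varphi_i$ given $V$ has expected relative entropy at most $\alpha=t\log(eS/n)$ from its prior, and the law of $U_i$ given $V$ has expected relative entropy at most $tw\le w^2$ from its prior. The inputs with a given transcript form a rectangle, so $\varphi_i$ and $U_i$ are independent given $V$. The reported answer is a function of $V$ and $\varphi_i$.

Let $L=w^3$. Given $V$, draw $\psi_1,\dots,\psi_L$ from the conditional law of $\varphi_i$, independently of each other and of $U_i$. Each $(V,U_i,\psi_l)$ is distributed like $(V,U_i,\varphi_i)$. Put $\Delta_l=\psi_l\setminus(\psi_1\cup\dots\cup\psi_{l-1})$.

We first bound the probability that $\Delta_l$ is small. For fixed $\psi_1,\dots,\psi_{l-1}$, a uniform function has more than $d/2$ elements in their union with probability at most $2^d(L/b)^{d/2}\le b^{-d/8}$. For all distributions $\nu,\mu$ and events $E$ we have $\nu(E)\log(1/\mu(E))\le\mathrm{KL}(\nu\|\mu)+1$. Hence, for every $l$,
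\[
\Pr[\,|\Delta_l|<d/2\,]\le\gamma:=\frac{8(\alpha+1)}{d\log b}.
\]

Next, condition on $V$ and all the $\psi_l$. The sets $\Delta_l$ are disjoint and the prior of $U_i$ is a product. So the relative entropies of the restrictions $U_i\cap\Delta_l$ from their priors sum to at most that of $U_i$. Fix an $l$ whose expected relative entropy is at most $w^2/L=1/w$. By the inequalities of Pinsker and Jensen, the conditional law of $U_i\cap\Delta_l$ has expected total variation distance at most $w^{-1/2}\le0.01$ from its prior. Under the prior, $U_i$ meets a set of size at least $d/2$ with probability at least $1-e^{-1/2}>0.39$.

The answer ``disjoint'' is reported for $\psi_l$ with probability at least $(1-1/d)^d-0.01\ge0.24$. This event is determined by $V$ and $\psi_l$, and the answer is wrong whenever $U_i$ meets $\Delta_l$. Thus
\[
0.01\ \ge\ 0.39\,(0.24-\gamma)-0.01 .
\]
This forces $\gamma\ge0.16$, which is the claim.\qed
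\end{proof}

The reduction must be economical: the instance may be only slightly larger than the information it encodes. This takes some care when every two boundary nodes share a stored fact although the whole boundary does not.

\begin{proposition}
\label{prop:static-low}
If $\F$ is not guarded, every index with $S\ge N$ cells and error probability at most $1/3$ needs $\Omega(\log N/\log(Sw/N))$ probes for some test.
\end{proposition}

\begin{proof}
Constantly many independent repetitions reduce the error to $0.01$. Let $Y$ be a piece of an obstruction $O$ whose boundary lies in no stored fact. Choose a minimal subset $\{x_1,\dots,x_r\}$ of the boundary with this property. Then $r\ge2$, and $Y$ has at least two facts, so each fact of $Y$ contains a hidden node. Let $H$ be the set of hidden nodes of $Y$. They occur nowhere outside $Y$. Choose $f\in Y$ containing as many of the $x_j$ as possible, say exactly $x_1,\dots,x_a$, where $1\le a<r$.

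Let $\Phi$ be the set of functions $[d]\to[b]$, let $m=b^d$, and let $n=m^{r-1}$. We index the $n$ sets of the disjointness problem by $\Phi^{r-1}$. For $\bar\imath=(i_1,\dots,i_r)\in\Phi^r$ and $c\in i_r$, define $\theta_{\bar\imath,c}$ by
\[
x_j\mapsto(x_j,i_j),\qquad y\mapsto(y,i_{a+1},\dots,i_{r-1},c)\quad\text{for }y\in H,
\]
where every other node goes to its single copy. Let $B$ consist of the facts $\theta_{\bar\imath,c}(g)$ for all stored facts $g$ of $O$, all $\bar\imath$, and all $c\in i_r$, except that for $g=f$ we also require $c\in U_{(i_1,\dots,i_{r-1})}$.

By the choice of $f$, a fact of $Y$ has at most $m^a\cdot m^{r-1-a}db=ndb$ copies. Any other stored fact misses $H$ and some $x_j$, and has at most $n$ copies. So the instance has $O(ndb)$ facts and IRIs.

For $\bar\imath\in\Phi^r$, let $X$ be the set of triples in the images of the new facts of $O$ under $\theta_{\bar\imath,c}$. It depends neither on $c$ nor on the sets, and it is non-empty and disjoint from $G$. By~\eqref{eq:ground} and Lemma~\ref{lem:lift}, the test $X$ succeeds iff $A(G\cup X)$ has a lift. We claim that this holds iff $U_{(i_1,\dots,i_{r-1})}$ meets $i_r$.

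If $c$ is a common element, then $\theta_{\bar\imath,c}$ is a lift. Conversely, let $\sigma$ be a lift. Each new fact has only one copy, so $\sigma(x_j)=(x_j,i_j)$ for all $j$. Within any copy of a fact, the nodes of $H$ have equal labels. Since $Y$ is connected through $H$, the lift gives all of $H$ one label $(i'_{a+1},\dots,i'_{r-1},c)$. Every $x_j$ shares a fact with a node of $H$. This yields $i'_j=i_j$ for $a<j<r$, and $c\in i_r$. Finally, the labels in $\sigma(f)$ determine $i_1,\dots,i_{r-1}$ and $c$, so $c\in U_{(i_1,\dots,i_{r-1})}$.

An index therefore solves the disjointness problem. For large $N$, put $b=w^6$ and take the largest $d$ for which our bound $O(ndb)$ is at most $N$. Then $2\le d\le w$, $d\log b=\Omega(\log N)$, and $N/n\le w^{O(1)}$. Let $t$ be the number of probes. If $t\ge d$, then $t=\Omega(\log N/\log w)$, which suffices. Otherwise Lemma~\ref{lem:lsd} applies, and $\log(eS/n)=O(\log(Sw/N))$ gives the bound.\qed
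\end{proof}

\subsection{Non-Hierarchical Fragments}

In the \emph{existential marked ancestor problem}, vertices of a fixed rooted tree are marked and unmarked. A question asks whether the path from a given vertex to the root contains a marked vertex. Alstrup, Husfeldt, and Rauhe~\cite{ahr} proved that for suitable trees with $n$ vertices and cells of $O(\log n)$ bits, every deterministic data structure needs $\Omega(\log n/\log\log n)$ probes for some operation.

\begin{proposition}
\label{prop:dyn-low}
If $\F$ is not hierarchical, every deterministic dynamic index of polynomial size needs $\Omega(\log N/\log\log N)$ probes for some update or test.
\end{proposition}

\begin{proof}
Some obstruction has a hidden node $y$, a node $x$, and facts $f,g,h$ such that $f$ contains $y$ but not $x$, $g$ contains both, and $h$ contains $x$ but not $y$. The facts $f$ and $g$ are stored. For tree vertices $u,v$, let $\theta_{u,v}$ send $y$ to $(y,u)$, $x$ to $(x,v)$, and every other node to its single copy.

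Initially, $B$ contains $\theta_{u,v}(e)$ for every stored fact $e\notin\{f,h\}$ and all $u,v$ such that $u$ is on the path from $v$ to the root. These $O(n^2)$ facts depend only on the tree. Marking or unmarking $u$ inserts or deletes $\theta_{u,u}(f)$.

To answer a question about $v$, insert $\theta_{v,v}(h)$ if $h$ is stored, test the image of the new facts under $\theta_{v,v}$, and discard the memory changes made by the insertion. During the test $h$ has exactly one copy, so a lift sends $x$ to $(x,v)$ and equals $\theta_{u,v}$ for some $u$. By $f$ and $g$, this map is a lift iff $u$ is marked and lies on the path from $v$ to the root. By~\eqref{eq:ground} and Lemma~\ref{lem:lift}, the test answers the question. Now take $n=\Theta(\sqrt N)$.\qed
\end{proof}

Propositions~\ref{prop:static-up} to~\ref{prop:dyn-low} together give our first main result.

\begin{theorem}[Indexing Classification]
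\label{thm:index}
Let $\F$ be any fragment.
\begin{enumerate}
\item If $\F$ is guarded, it has an index of size $O(N)$ with constant test time. Otherwise, every index with $S\ge N$ cells, even with error probability $1/3$, needs $\Omega(\log N/\log(Sw/N))$ probes for some test. In that case, size $N\log^{O(1)}N$ forces time $\Omega(\log N/\log\log N)$, and constant time forces size $N^{1+\Omega(1)}$.
\item If $\F$ is hierarchical, it has a deterministic dynamic index of polynomial size with constant time per operation, and one of size $O(N)$ if update time is expected and amortized. Otherwise, every deterministic dynamic index of polynomial size needs $\Omega(\log N/\log\log N)$ probes for some operation.
\end{enumerate}
\end{theorem}

The result is not specific to RDF. Let $q(\bar x)$ be a union of conjunctive queries over any relational schema, whose disjuncts share the tuple $\bar x$ of distinct head variables. Assume that no atom or disjunct is redundant. View each disjunct as an obstruction, with its atoms as stored facts and its head as the only new fact.

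\begin{corollary}[Answer Testing]
\label{cor:ucq}
Both parts of Theorem~\ref{thm:index} hold for the problem of storing a database with at most $N$ tuples and testing whether a given tuple is an answer to $q$.
\end{corollary}

\begin{proof}
A tuple is an answer iff some disjunct maps to the database extended by the corresponding head fact. By irredundancy, the disjuncts are cores and none maps to another, so the proof of Lemma~\ref{lem:lift} applies. The four propositions use nothing else about obstructions, and in particular not the arity of facts.\qed
\end{proof}

\section{Completeness of Recursive Queries}
\label{sec:rec}

We now fix a Datalog query $Q$ and take $\C$ and $G$ as input. Let $D$ be the set of IRIs in $\F$, $Q$, $\C$, and $G$, and call all other IRIs \emph{fresh}. Let $\ell$ be the largest number of variables in a rule, and let $E$ consist of $D$ and $\ell$ fresh IRIs $c_1,\dots,c_\ell$. A \emph{witness} is a valid graph on which $Q$ has an answer outside $\ev{Q}{G}$. Thus $Q$ is complete iff there is no witness.

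\subsection{Algorithms}

A \emph{folding} is a map on IRIs that fixes $D$ and sends fresh IRIs to fresh IRIs. Foldings preserve derivations. They send triples outside $G$ to triples outside $G$, and tuples outside $\ev{Q}{G}$ to tuples outside $\ev{Q}{G}$.

A derivation is a tree of rule instances. It is \emph{unraveled} if the instances containing any given fresh IRI form a subtree, and the IRI occurs in every fact passed along an edge of that subtree.

\begin{lemma}
\label{lem:unravel}
If there is a witness, then there is one that consists of $G$ and the triples of an unraveled derivation of a new answer. Its fresh IRIs have a labeling $\lambda$ with values in $[\ell]$ that is injective on each triple.
\end{lemma}

\begin{proof}
Take a derivation of a new answer in a witness $G''$. For each fresh IRI, group the rule instances containing it by linking parent and child when the fact passed between them contains it. Use a separate fresh IRI for each group. The result is an unraveled derivation. Its answer is unchanged or contains a fresh IRI, so it is new. Let $G'$ be $G$ together with its triples. Undoing the renaming is a folding that maps $A(G')$ to $A(G'')$. So $G'$ is valid by Lemma~\ref{lem:valid}.

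Each rule instance has at most $\ell$ fresh IRIs, and shares with the part of the tree above it only IRIs of its parent. We can therefore label top-down, injectively on each instance.\qed
\end{proof}

\begin{proposition}
\label{prop:ptime}
If $\F$ is separable, then $\C,G\models\Compl(Q)$ is decidable in PTIME.
\end{proposition}

\begin{proof}
A \emph{selection} $\chi$ picks one connected component of each obstruction. There are constantly many selections. By Lemma~\ref{lem:valid}, $G'$ is valid iff for some $\chi$ no selected component maps to $A(G')$. Discard $\chi$ if a selected component maps to $B$. For each remaining $\chi$ let
\[
G_\chi=G\cup\{t\in E^3\setminus G\mid\text{no selected component maps to }B\cup\{\p{new}(t)\}\}.
\]
Since a component has at most one new fact, $G_\chi$ is valid.

Let $G'$ be a witness as in Lemma~\ref{lem:unravel}, and let $\chi$ be a selection showing its validity. The folding $c\mapsto c_{\lambda(c)}$ is injective on each triple $t\in G'\setminus G$, so it maps $B\cup\{\p{new}(t)\}$ isomorphically onto its image. It therefore maps $G'$ into $G_\chi$, and $G_\chi$ is a witness. Hence $Q$ is complete iff $\ev{Q}{G_\chi}=\ev{Q}{G}$ for all remaining $\chi$.\qed
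\end{proof}

\begin{proposition}
\label{prop:conp}
If $\F$ is anchored, then deciding $\C,G\models\Compl(Q)$ is in coNP.
\end{proposition}

\begin{proof}
It suffices to show that a witness needs only constantly many fresh IRIs, as it can then be guessed and verified in polynomial time. Let $G'$ be a witness as in Lemma~\ref{lem:unravel}, and let $A=A(G')$. The \emph{type} of a fresh IRI $c$ consists of $\lambda(c)$ and all pairs $(Y,x)$ such that $Y$ is a subset of an obstruction and some homomorphism $Y\to A$ sends the node $x$ of $Y$ to $c$. The number of types depends only on $\F$ and $Q$. Let $q$ be a folding that identifies exactly the fresh IRIs of equal type. The graph $q(G')$ has a new answer. We show that it is valid.

Suppose $h\colon O\to q(A)$ for an obstruction $O$. Let $R$ be the set of nodes that $h$ sends to fresh IRIs. These nodes are loose, so they lie on no cycle. Define \emph{blocks} as the classes of facts connected through nodes outside $R$. Then a node of $R$ occurs in at most one fact of each block, and the incidence graph between blocks and nodes of $R$ is a forest.

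For each fact $e$ of $O$, choose a fact of $A$ that $q$ maps to $h(e)$. As $q$ is injective on the terms of each fact, this defines a homomorphism $h_e\colon\{e\}\to A$ with $qh_e=h$ on $e$. Outside $R$ it agrees with $h$. Within a block $Z$, the maps $h_e$ thus combine to $h_Z\colon Z\to A$ with $qh_Z=h$ on $Z$.

Root each tree of the forest at a block, and let $Z^*$ be the union of the blocks in the subtree of $Z$. We show from the leaves upwards that $h_Z$ extends to $Z^*$. Let $Y$ be a block directly below $Z$, attached through $x\in R$. By induction, some homomorphism $Y^*\to A$ sends $x$ to $h_Y(x)$. This IRI has the same type as $h_Z(x)$, so another homomorphism $Y^*\to A$ sends $x$ to $h_Z(x)$. Since $Y^*$ shares no other node with the rest of $O$, these homomorphisms together extend $h_Z$. At the roots we obtain $O\to A$, which contradicts the validity of $G'$.\qed
\end{proof}

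\begin{proposition}
\label{prop:exp}
For every $\F$, deciding $\C,G\models\Compl(Q)$ is in EXPTIME.
\end{proposition}

\begin{proof}
Consider an unraveled derivation of a fact $\alpha$ from arbitrary triples, and let $X$ be the set of its triples outside $G$, viewed as new facts. Its \emph{summary} consists of $\alpha$ and all pairs $(Y,\eta)$ of the following kind. The set $Y$ consists of new facts of an obstruction, and $\eta$ arises from a homomorphism $Y\to X$ by replacing every fresh value not occurring in $\alpha$ by $\bot$. For $\alpha$ over $E$ there are polynomially many possible pairs, and so exponentially many summaries.

Let the last rule instance contribute the new facts $X_0$, and let its subderivations contribute $X_1,\dots,X_m$. A homomorphism $Y\to X$ is given by a partition $Y_0,\dots,Y_m$ of $Y$ and homomorphisms $Y_j\to X_j$ that agree on shared nodes. An IRI replaced by $\bot$ in the summary of a subderivation occurs nowhere outside that subderivation. So the homomorphisms agree iff their recorded values on shared nodes are equal and different from $\bot$. The summary is therefore computable in polynomial time from the rule instance and the summaries of the subderivations.

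Conversely, unraveled derivations of the body facts of a rule instance can always be renamed apart and combined. Up to renaming, every rule instance is over $E$. A fixpoint iteration thus computes all summaries of facts over $E$ in exponential time.

The summary also determines whether $G\cup X$ is valid. It is invalid iff the summary has a pair $(Y,\eta)$ such that $Y$ is the set of all new facts of an obstruction whose stored facts map to $B$ in agreement with $\eta$. By Lemma~\ref{lem:unravel}, it remains to look for a valid summary of a fact $\p{goal}(\bar a)$ with $\bar a\notin\ev{Q}{G}$.\qed
\end{proof}

\subsection{Lower Bounds}

Call $\F$ \emph{standard} if it contains the SP-template and every predicate position in its templates holds an IRI or a parameter.

Our reductions consist of copies of an obstruction and of \emph{auxiliary triples} that describe the input. These use finitely many auxiliary predicates, which are neither in $K$ nor copies of nodes. We add the SP-statement for $c$ and $p$, for every $c\in D$ and every auxiliary predicate $p$. Then a valid graph has the same auxiliary triples as $G$ on subjects in $D$. As $\F$ is standard, no other statement matches an auxiliary triple. So Lemma~\ref{lem:lift} still decides whether the other statements are violated.

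\begin{proposition}
\label{prop:conp-hard}
If $\F$ is standard and not separable, then completeness entailment is coNP-hard for some fixed Datalog query.
\end{proposition}

\begin{proof}
Let $Z$ be a connected component of an obstruction $O$ with distinct new facts $e_0,e_1$. Each of them contains a node of $Z$. Consider a CNF formula with at least one clause. For each of its variables $a$, let $\theta_a$ send every node $z$ of $Z$ to $(z,a)$ and every other node to its single copy. Put the images of the stored facts of $O$ under all $\theta_a$ into $B$. For $\beta\in\{0,1\}$, let $W(a,\beta)$ consist of the triples of $\theta_a(e)$ for all new facts $e\ne e_{1-\beta}$. This set is non-empty and disjoint from $G$.

By Lemma~\ref{lem:valid}, no valid graph contains both $W(a,0)$ and $W(a,1)$. On the other hand, $G\cup\bigcup_aW(a,v(a))$ is valid for every truth assignment $v$. Indeed, since $Z$ is connected, a lift would give all its nodes the same label $a$, but $\theta_a(e_{1-v(a)})$ is absent.

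All sets $W(a,\beta)$ have the same size $m$, which depends only on $O$. Represent each literal $(a,\beta)$ by an IRI, linked by auxiliary predicates $s_j,p_j,o_j$ to the three components of the $j$-th triple of $W(a,\beta)$. Link each clause to its literals by $\ir{lit}$. Chain the clauses by $\ir{next}$, where the first clause is $\ir{start}$ and the last one points to $\ir{end}$. Let
\[
P(?c)=\{(?c,\ir{lit},?l)\}\cup\bigcup_{j\le m}\{(?l,s_j,?x_j),(?l,p_j,?y_j),(?l,o_j,?z_j),(?x_j,?y_j,?z_j)\}.
\]
The query has the rules
\[
\p{ok}(\ir{start}),\qquad \p{ok}(?d)\leftarrow\p{ok}(?c),P(?c),(?c,\ir{next},?d),\qquad \p{goal}\leftarrow\p{ok}(\ir{end}).
\]
In a valid graph it holds iff every clause has a literal whose set $W$ is present. So it is false on $G$, and true on some valid graph iff the formula is satisfiable.\qed
\end{proof}

\begin{proposition}
\label{prop:exp-hard}
If $\F$ is standard and not anchored, then completeness entailment is EXPTIME-hard for some fixed Datalog query.
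\end{proposition}

\begin{proof}
We first turn the obstruction into a memory. Let $u$ be a loose node on a cycle of an obstruction $O$, and let the new facts $e_0,e_1$ be its neighbors on the cycle. Remove $u$ from the incidence graph, and let $Z$ be the component containing $e_0$ and $e_1$. Both facts contain a node of $Z$.

Fix a finite set of \emph{addresses}. For an IRI $\rho$ and an address $a$, let $\theta_{\rho,a}$ send $u$ to $\rho$, every node $z$ of $Z$ to $(z,a)$, and every other node to its single copy. As $u$ is loose, the images of the stored facts do not depend on $\rho$. We put them into $B$ for all $a$. Let $\ir{reg}$ be an auxiliary predicate with no triples in $G$. Let $W(\rho,a,\beta)$ consist of $(\rho,\ir{reg},\rho)$ and the triples of $\theta_{\rho,a}(e)$ for all new facts $e\neq e_{1-\beta}$. We claim:
\begin{enumerate}
\item[(i)] No valid graph contains both $W(\rho,a,0)$ and $W(\rho,a,1)$.
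\item[(ii)] For finitely many fresh IRIs $\rho$ and arbitrary bits $v(\rho,a)$, the graph $G\cup\bigcup_{\rho,a}W(\rho,a,v(\rho,a))$ is valid.
\end{enumerate}
For (i), the triple $(\rho,\ir{reg},\rho)$ forces $\rho$ to be fresh. Then $\theta_{\rho,a}$ sends all new facts to triples outside $G$, and Lemma~\ref{lem:valid} applies. For (ii), regard the IRIs $\rho$ as copies of $u$. Since $Z$ is connected, a lift would be one of the maps $\theta_{\rho,a}$. But a copy of $e_0$ or $e_1$ determines both $\rho$ and $a$, so $\theta_{\rho,a}(e_{1-v(\rho,a)})$ is absent.

Now fix an alternating Turing machine that accepts an EXPTIME-complete language and never leaves its $n$ input cells. One exists by~\cite{cks} and padding. We may assume that non-halting configurations have two successors. Write a configuration as a word $\gamma_0\cdots\gamma_{n+1}$ over a finite alphabet $\Gamma$, with $\gamma_0=\gamma_{n+1}=\#$ and with the state attached to the scanned symbol. For $j\in\{1,2\}$ and $1\le i\le n$, the $i$-th symbol of the $j$-th successor is a function $\delta_j(\gamma_{i-1},\gamma_i,\gamma_{i+1})$.

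The addresses are the pairs $(i,\gamma)$ of a position and a symbol. Positions are IRIs, chained by $\ir{next}$ from $\ir{start}$ (position $0$) to $\ir{end}$ (position $n+1$). We add the auxiliary triple $(i,\ir{in}_\gamma,i)$ if the initial configuration has $\gamma$ at position $i$. We also add $(i,\ir{at}_{\gamma,z},(z,(i,\gamma)))$ for all $i$, all $\gamma$, and all nodes $z$ of $Z$. Using the $\ir{at}$-triples, a fixed BGP expresses that $W(\rho,(i,\gamma),\beta)$ is present. The query has the following rules, where $\rho,\rho',i,i',i''$ are variables.
{\small
\begin{align*}
&\p{pos}(\ir{start})\qquad\qquad \p{pos}(i')\leftarrow\p{pos}(i),(i,\ir{next},i')\\
&\p{sym}_\gamma(\rho,i)\leftarrow\p{pos}(i),\ W(\rho,(i,\gamma),1),\ \textstyle\bigwedge_{\gamma'\ne\gamma}W(\rho,(i,\gamma'),0)\\
&\p{init}(\rho,\ir{start})\leftarrow\p{sym}_\#(\rho,\ir{start})\\
&\p{init}(\rho,i')\leftarrow\p{init}(\rho,i),(i,\ir{next},i'),(i',\ir{in}_\gamma,i'),\p{sym}_\gamma(\rho,i')\\
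&\p{step}_j(\rho,\rho',\ir{start})\leftarrow\p{sym}_\#(\rho,\ir{start}),\p{sym}_\#(\rho',\ir{start})\\
&\p{step}_j(\rho,\rho',i')\leftarrow\p{step}_j(\rho,\rho',i),(i,\ir{next},i'),(i',\ir{next},i''),\\
&\qquad\qquad\p{sym}_\gamma(\rho,i),\p{sym}_{\gamma'}(\rho,i'),\p{sym}_{\gamma''}(\rho,i''),\p{sym}_{\delta_j(\gamma,\gamma',\gamma'')}(\rho',i')\\
&\p{win}_j(\rho)\leftarrow\p{step}_j(\rho,\rho',i),(i,\ir{next},\ir{end}),\p{sym}_\#(\rho',\ir{end}),\p{acc}(\rho')\\
&\p{acc}(\rho)\leftarrow\p{sym}_\gamma(\rho,i)\qquad\text{($\gamma$ has an accepting state)}\\
&\p{acc}(\rho)\leftarrow\p{sym}_\gamma(\rho,i),\p{win}_j(\rho)\qquad\text{($\gamma$ has an existential state)}\\
&\p{acc}(\rho)\leftarrow\p{sym}_\gamma(\rho,i),\p{win}_1(\rho),\p{win}_2(\rho)\qquad\text{($\gamma$ has a universal state)}\\
&\p{goal}\leftarrow\p{init}(\rho,\ir{end}),\p{acc}(\rho)
\end{align*}}%
The query does not depend on the input, and $\C$ and $G$ can be built in polynomial time. The query is false on $G$, which has no $\ir{reg}$-triples.

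In a valid graph, $\p{pos}$ holds exactly for the $n+2$ positions. By (i), for each $\rho$ and $i$ at most one fact $\p{sym}_\gamma(\rho,i)$ is derived. Say that $\rho$ \emph{holds} the configuration $\gamma_0\cdots\gamma_{n+1}$ if $\p{sym}_{\gamma_i}(\rho,i)$ is derived for all $i$. If $\p{init}(\rho,\ir{end})$ is derived, then $\rho$ holds the initial configuration. If $\rho$ holds a non-halting configuration and $\p{win}_j(\rho)$ is derived through $\rho'$, then $\rho'$ holds its $j$-th successor. By induction on derivations, a configuration held by some $\rho$ with $\p{acc}(\rho)$ leads to acceptance. So if there is a witness, the machine accepts.

Conversely, suppose the machine accepts. Take one fresh IRI $\rho$ per configuration, and let $v(\rho,(i,\gamma))=1$ iff that configuration has $\gamma$ at position $i$. The resulting graph is valid by (ii), and $\p{goal}$ is derived along an accepting computation tree. Thus the query is complete iff the machine rejects. Since EXPTIME is closed under complement, the claim follows.\qed
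\end{proof}

Combining Propositions~\ref{prop:ptime} to~\ref{prop:exp-hard}, we obtain our second main result.

\begin{theorem}[Trichotomy for Recursive Queries]
\label{thm:rec}
For a standard fragment $\F$, exactly one of the following holds for the data complexity of completeness entailment, and it is decidable which.
\begin{enumerate}
\item $\F$ is separable. The problem is in PTIME for every Datalog query.
\item $\F$ is anchored but not separable. The problem is in coNP for every Datalog query and coNP-complete for some.
\item $\F$ is not anchored. The problem is in EXPTIME for every Datalog query and EXPTIME-complete for some.
\end{enumerate}
\end{theorem}

Separability also marks the limit of tractability for the non-recursive queries of~\cite{source}. The treewidth of a BGP is that of the graph linking variables that share a triple pattern.

\begin{corollary}[BGPs of Bounded Treewidth]
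Let $\F$ be standard, and let the BGP $P$ be part of the input. If $\F$ is separable, then $\C,G\models\Compl(P)$ is decidable in PTIME for every fixed bound on the treewidth of $P$. Otherwise, it is coNP-complete for some fixed bound.
\end{corollary}

\begin{proof}
Treat $P$ as one rule with all variables in its head. The graphs $G_\chi$ of Proposition~\ref{prop:ptime} still have polynomial size. We must decide whether some match of $P$ in some $G_\chi$ sends some triple pattern outside $G$. This takes polynomial time for bounded treewidth.

For any fixed $\F$, incompleteness is certified by a mapping $\mu$ such that $\mu P\not\subseteq G$ and $G\cup\mu P$ is valid. So the problem is in coNP. For hardness, use the proof of Proposition~\ref{prop:conp-hard} with the union of variable-disjoint copies of $P(c)$, one for each clause $c$. Each copy has a bounded number of variables.\qed
\end{proof}

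\section{Related Work}
\label{sec:related}

Reasoning about query completeness goes back to Motro~\cite{motro} and Levy~\cite{levy}, and its complexity for conjunctive queries was studied by Razniewski and Nutt~\cite{rn}. Fan and Geerts~\cite{fg} considered the completeness of a given database relative to master data. Their problem is undecidable for Datalog queries, in a setting that allows inequalities. For RDF, completeness statements were introduced in~\cite{iswc} and the data-aware problem in~\cite{source}. Index structures and template-based optimizations were developed and evaluated in~\cite{iwbis,swj}. These works study particular languages and methods, whereas we classify all template fragments and bound all data structures.

The closest result on indexing is due to Berkholz, Keppeler, and Schweikardt~\cite{bks}. They showed that answers to \emph{t-hierarchical} unions of conjunctive queries can be tested in constant time under updates, and gave polynomial lower bounds for all other unions under the online matrix-vector conjecture. Our notion of hierarchical is theirs, applied to obstructions, and Proposition~\ref{prop:dyn-up} adapts their upper bound. Our lower bound is much smaller than theirs, but it establishes the boundary of constant time without a conjecture. The marked ancestor problem was used before for query enumeration on trees~\cite{abmn}. Using instances that map to a core, as in Lemma~\ref{lem:lift}, is an established way to handle self-joins~\cite{grohe,bks}.

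For static data, space-time tradeoffs for conjunctive queries were developed by Deep and Koutris~\cite{dk} and by Zhao et al.~\cite{zdk}. Hardness in this area is usually based on set disjointness conjectures~\cite{gklp}. Our bound builds on the cell-probe techniques of~\cite{lsd,pt}. What we add is the criterion of guardedness, with a size-preserving reduction to every query that fails it. We are not aware of an earlier unconditional characterization like the static part of Corollary~\ref{cor:ucq}.

On the side of reasoning, Lutz et al.~\cite{lsw} classified ontologies with closed predicates by quantifying over queries, as Theorem~\ref{thm:rec} does for fragments. Benedikt et al.~\cite{vis} found EXPTIME-complete data complexity for inferring non-recursive queries from closed relations under integrity constraints. There the constraints force new elements to exist, while completeness statements only forbid additions. Our summaries follow the method of Chaudhuri and Vardi~\cite{cv} for Datalog containment. The quotient in Proposition~\ref{prop:conp} is related to duals of forests~\cite{nt}.

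\section{Discussion}
\label{sec:discussion}

\paragraph{Choosing a Fragment.}
The four conditions can be checked once, when a template is proposed. They support some useful extensions of SP-statements. For example, chains of three triple patterns with distinct fixed predicates and a parameter as first subject are guarded, while the chain $T_3$ of length four is not. Good indexes do not imply cheap recursion: $T_4$ has a dynamic constant-time index, yet for some fixed query no polynomial-time completeness check exists.

\paragraph{Strength of the Lower Bounds.}
Theorem~\ref{thm:index} identifies exactly where constant time is possible. It does not determine the cost on the other side, and it does not exclude polylogarithmic time there. All our bounds are worst-case, so a hard fragment may still behave well on a particular graph.

\paragraph{Scope of the Trichotomy.}
Theorem~\ref{thm:rec} classifies fragments by their hardest query, and does not classify individual queries. Its upper bounds hold for every fragment, and apply to every query expressible in Datalog, including conjunctions of regular path queries. Its lower bounds use standard fragments and are not claimed for path queries.

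\section{Conclusions and Future Work}
\label{sec:concl}

We have determined, for all finite sets of templates, which completeness statements can be indexed with the guarantees of the SP-index. Linear space with constant test time is possible exactly for guarded fragments, and constant-time updates in addition exactly for hierarchical ones. For standard fragments, the same obstructions divide the completeness of Datalog queries into a PTIME, a coNP-complete, and an EXPTIME-complete case.

Several questions remain. One is the true space needed for constant-time tests in unguarded fragments. Another is the classification for SPARQL property paths, which may be tractable for more fragments than Datalog is. Finally, statements that themselves contain property paths can have infinitely many obstructions, and their classification will need further ideas.

\end{document}
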